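\documentclass[a4paper,10pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\var}{\mathsf{var}}
\newcommand{\ps}{\mathsf{ps}}
\newcommand{\eps}{\varepsilon}

\title{Fixed-Parameter Compilation of CNF-formulas with Restricted Cuts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which width measures defined by branch decompositions of the incidence graph allow compiling CNF formulas into circuits in decomposable negation normal form (DNNF) of size $f(k)n^{O(1)}$. Without any complexity assumption, we show that
\begin{itemize}
\item for every hereditary class of permitted cuts, if a bounded number of exceptional vertices is allowed in each cut, the worst-case DNNF size is either $2^{\Omega(\sqrt n)}$ or polynomial, with an exponent that we determine up to an absolute constant factor, and
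\item a measure given by a hereditary cut function that stays bounded under adding a vertex allows fixed-parameter compilation if and only if it avoids three obstructions: large induced matchings, many disjoint large bicliques, and complements of biclique-free graphs with almost quadratically many edges.
\end{itemize}
For these measures, this answers a question of Mengel. It also shows that whenever they admit DNNFs of fixed-parameter size at all, standard dynamic programming finds such DNNFs from a given decomposition.
\end{abstract}

\section{Introduction}

In knowledge compilation, a propositional formula is translated once into a representation on which later queries are easy. Circuits in decomposable negation normal form (DNNF)~\cite{Darwiche01} subsume most of the representations used for this purpose~\cite{DM02}. General CNF formulas have no small DNNFs, so one would like to know which structural restrictions guarantee them.

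The best understood restrictions are width measures of the incidence graph. Formulas of treewidth $k$ have DNNFs of size $2^{O(k)}n$, and formulas of cliquewidth $k$ have DNNFs of size $n^{O(k)}$~\cite{BCMS15}. Mengel~\cite{Mengel16} proved that the exponent in the second bound must grow linearly with $k$, already for modular treewidth. His formulas carry information along many parallel chains of complete bipartite graphs. He observed that density alone need not cause hardness, and asked whether any width measure admits both dense graphs and fixed-parameter compilation, suggesting sm-width~\cite{ST16} as a candidate.

It turns out that sm-width is such a measure, for a simple reason given in Section~\ref{sec:connections}. This paper addresses the general question behind that example: \emph{which} width measures allow fixed-parameter compilation? We work in the usual framework of branch decompositions, where a measure is given by a function on the cuts of a graph. We assume that this function does not increase when a vertex is deleted and that it stays bounded when a vertex is added. Up to the usual equivalences, this covers treewidth, cliquewidth, boolean-width and mim-width, as well as the measure that counts vertex deletions to any given hereditary class of cuts.

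We classify all these measures. There are exactly three obstructions to fixed-parameter compilation. The first is the presence of arbitrarily large induced matchings in cuts of bounded width. The second is the one found by Mengel: an unbounded number of disjoint large bicliques. The third is of a different kind. It consists of cuts whose \emph{non-edges} form a biclique-free graph with almost quadratically many edges. Thus compilability depends on the answer to the Zarankiewicz problem within the class of permitted cuts.

The classification follows from a quantitative result. For every hereditary class of cuts without large induced matchings, the optimal exponent of the DNNF size is $\Theta(1+b+d)$. Here $d$ is the number of disjoint large bicliques that a cut may contain, and $b$ is the growth exponent of the number of unions of neighborhoods in a cut. The lower bound holds for unrestricted DNNFs, while the upper bound is attained by the structured deterministic DNNFs of~\cite{BCMS15}.

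\paragraph{Related work.}
S{\ae}ther, Telle and Vatshelle~\cite{STV15} introduced ps-width, which depends on the signs of the literals, and bounded it by $n^{O(k)}$ for mim-width $k$. The compilation algorithm of~\cite{BCMS15} builds on their work. Brault-Baron, Capelli and Mengel~\cite{BCM15} proposed ps-width as a model for the limits of dynamic programming. For the measures considered here, our results show that it describes the limits of DNNF compilation as well. Unions of neighborhoods are the basis of boolean-width~\cite{BTV11}.

Besides~\cite{Mengel16}, the closest lower bounds are those of Amarilli et al.~\cite{ACMS20}, which are in terms of treewidth and concern monotone formulas of bounded degree and clause size. Berkholz, Mengel and Wilhelm~\cite{BMW24} characterize compilability when the constraint language is restricted instead of the graph. Eiben et al.~\cite{EGHJK22} classify, up to equivalence, cut functions defined by the size of a largest obstruction from a fixed family. Their framework is narrower than ours and does not address compilation.

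Our lower bounds use the connection between DNNFs and rectangles from~\cite{BCMS16}. For matchings and bicliques we reuse the codes of~\cite{DHJSS04} and the encodings of~\cite{Mengel16}. The new parts are the counting argument of Section~\ref{sec:counting}, the lower bound of Section~\ref{sec:unions}, and the structure theorem proved in Section~\ref{sec:zar}.

\section{Preliminaries}

Logarithms are binary, and $[n]=\{1,\dots,n\}$. A \emph{bigraph} $B$ is a bipartite graph with a side $X$ of \emph{variables} and a side $Y$ of \emph{clauses}. Isomorphisms respect the sides, and $|B|$ is the number of vertices. A \emph{non-edge} is a non-adjacent pair in $X\times Y$. A \emph{hole} is a set $S\times S'\subseteq X\times Y$ consisting of non-edges. It is a \emph{$t$-hole} if $|S|=|S'|=t$.

For a subset $L$ of one side, $N(L)$ is the set of its neighbors, and $U(L)$ is the set of vertices on the other side that are not in $N(L)$. Let $u(B)$ be the number of distinct sets $U(L)$ with $L\subseteq X$. Since $U(U(U(L)))=U(L)$, the map $U$ is a bijection between these sets and the sets $U(L)$ with $L\subseteq Y$. So $u(B)$ does not depend on the side. Every hole is contained in one of the $u(B)$ holes $U(U(L))\times U(L)$ with $L\subseteq X$.

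Formulas are in CNF, and no clause contains a variable twice. The \emph{order} of a formula is the number of its variables and clauses. Its \emph{incidence graph} joins every clause to its variables. Deleting a variable means removing its literals from all clauses, so induced subgraphs again correspond to formulas, possibly with empty or repeated clauses.

A \emph{branch decomposition} of a formula is a tree of maximum degree three whose leaves are the vertices of the incidence graph. Each tree edge partitions these vertices into two parts. The associated \emph{cut} is the bigraph that keeps only the edges between the parts. A linear order of the vertices gives a decomposition in which every cut separates a prefix or a single vertex from the rest.

A \emph{cut class} is a nonempty class $\cB$ of bigraphs closed under isomorphism, taking induced subgraphs and adding isolated vertices. The \emph{$\cB$-width} of a formula is the least $k$ such that, in some branch decomposition, every cut lies in $\cB$ after deleting at most $k$ vertices.

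A \emph{cut function} $\phi$ maps bigraphs to natural numbers. It is zero on edgeless bigraphs, is invariant under isomorphism and under adding isolated vertices, and does not increase under vertex deletion. It is \emph{tolerant} if there is a function $g$ with $\phi(B)\le g(\phi(B-v))$ for all $B$ and $v$. The \emph{$\phi$-width} of a decomposition is the largest value of $\phi$ on its cuts, and that of a formula is the minimum over its decompositions. We say that $\phi$-width \emph{allows fixed-parameter compilation} if, for some function $f$ and constant $c$, every formula of order $n$ and $\phi$-width $k$ has an equivalent DNNF of size at most $f(k)n^c$. We do not require $f$ to be computable.

A \emph{DNNF} is a circuit with literals and constants as inputs and with binary $\wedge$- and $\vee$-gates, in which the two subcircuits entering an $\wedge$-gate share no variable. Its size is its number of gates. We write $\var(g)$ for the set of variables below a gate $g$.

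\section{Statement of the Main Results and Preparation of the Proof}

Call a cut class $\cB$ \emph{tame} if the induced matchings of its members have bounded size. A cut class that is not tame contains all matchings. For a tame class we define four numbers.
\begin{itemize}
\item $d(\cB)$ is the largest $d$ such that, for all $t$, the disjoint union of $d$ copies of $K_{t,t}$ is in $\cB$.
\item $b(\cB)$ is the infimum of all $c\ge0$ such that $u(B)=O(|B|^c)$ for $B\in\cB$.
\item $z(\cB)$ is the infimum of all $c\ge1$ such that, for every fixed $t$, the bigraphs $B\in\cB$ without a $t$-hole have $O(|B|^{2-1/c})$ non-edges.
\item $e(\cB)$ is the infimum of all $c$ such that, for some $f$, all formulas of order $n$ and $\cB$-width $k$ have DNNFs of size at most $f(k)n^c$.
\end{itemize}
We omit the argument $\cB$ when it is clear. The first theorem determines the compilation exponent $e$.

\begin{theorem}\label{thm:exponent}
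Let $\cB$ be a cut class.
\begin{enumerate}
\item[(a)] If $\cB$ is not tame, then for infinitely many $n$ there is a formula of order $n$ and $\cB$-width at most $5$ all of whose DNNFs have size $2^{\Omega(\sqrt n)}$.
\item[(b)] If $\cB$ is tame, then $(1+b+d)/24\le e\le 6(b+d)+1$.
\end{enumerate}
\end{theorem}

The second theorem shows that, when $d$ is bounded, $b$ can only be large because of dense biclique-free graphs of non-edges.

\begin{theorem}\label{thm:zar}
Every tame cut class satisfies
\[
z\le 4b+2\qquad\text{and}\qquad b\le 514\,(d+1)^2\,(600z^2)^{\lceil\log(d+1)\rceil}.
\]
\end{theorem}

Together they give the classification.

\begin{theorem}\label{thm:class}
Let $\phi$ be a tolerant cut function, and let $\cB_k=\{B\mid\phi(B)\le k\}$. The following are equivalent.
\begin{enumerate}
\item[(i)] $\phi$-width allows fixed-parameter compilation.
\item[(ii)] Every $\cB_k$ is tame, and $d(\cB_k)+b(\cB_k)$ is bounded independently of $k$.
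\item[(iii)] Every $\cB_k$ is tame, and $d(\cB_k)+z(\cB_k)$ is bounded independently of $k$.
\item[(iv)] For some $f$, a formula of order $n$ given with a decomposition of $\phi$-width $k$ can be compiled into a structured deterministic DNNF in time $f(k)n^{O(1)}$.
\end{enumerate}
\end{theorem}

Structured deterministic DNNFs are a subclass of DNNFs, and we use them only through the following result. Let $\ps(F)$ be the number of sets of clauses that occur as the set of all clauses of $F$ falsified by an assignment. Each cut defines two formulas, each induced by the variables in one part and the clauses in the other. The \emph{ps-width} of a decomposition is the largest value of $\ps$ on these formulas~\cite{STV15}.

\begin{theorem}[\cite{BCMS15}]\label{thm:dp}
A formula of order $n$ given with a decomposition of ps-width $p$ can be compiled into a structured deterministic DNNF of size $O(p^3n)$, in time polynomial in $p$ and $n$.
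\end{theorem}

For lower bounds we use two standard facts~\cite{Darwiche01,DM02}. Variables can be projected out of a DNNF without increasing its size. Moreover, at the cost of a factor linear in the number of variables, a satisfiable DNNF can be made \emph{smooth}: it has no constants, the two inputs of every $\vee$-gate have the same variables, and the output has all variables.

A \emph{proof tree} of a smooth DNNF contains the output, one input of each of its $\vee$-gates, and both inputs of each of its $\wedge$-gates. Its leaves spell out a model, and every model arises in this way. A \emph{label} of a proof tree is either one of its gates $g$, with \emph{scope} $\var(g)$, or a pair $(g,h)$ with $h$ in the subtree of $g$, with scope $\var(g)\setminus\var(h)$. A model \emph{carries} the labels of its proof trees. Single gates are used in~\cite{BCMS16}, and pairs of gates appear for example in~\cite{Lineages}.

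\begin{lemma}\label{lem:labels}
In a smooth DNNF the following hold.
\begin{enumerate}
\item[(a)] If two models $a,a'$ carry the same label with scope $V$, then the assignment that agrees with $a'$ on $V$ and with $a$ elsewhere is a model.
\item[(b)] For every model $a$ and every set $L$ of variables, the variables outside $L$ are partitioned by the scopes of at most $\max(1,2|L|)$ labels carried by $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), replace the part of a proof tree of $a$ below $g$, or between $g$ and $h$, by the corresponding part for $a'$. For (b), use the output if $L$ is empty. Otherwise, fix a proof tree of $a$. The paths from its root to the leaves for $L$ form a tree with $|L|-1$ branching gates. Removing the two wires into each branching gate splits this tree into $2|L|-1$ paths. Take the label formed by the two ends of each path.
\end{proof}

\section{Counting Unions of Neighborhoods}\label{sec:counting}

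In this section, $\cB$ is a tame cut class and $B\in\cB$ has $n$ vertices. Fix $\mu\ge1$ such that no member of $\cB$ has an induced matching with more than $\mu$ edges. Constants in $O$-notation may depend on $\cB$.

\subsection{Exposed vertices}

A \emph{private neighbor} of $v\in L$ is a vertex in $N(v)\setminus N(L\setminus\{v\})$. If every member of $L$ has one, then we get an induced matching, so $|L|\le\mu$. Passing to a minimal subset shows that
\begin{equation}\label{eq:gen}
\text{every $L$ has a subset $L'$ with $|L'|\le\mu$ and $N(L')=N(L)$.}
\end{equation}
In particular, $u(B)\le(\min(|X|,|Y|)+1)^\mu$, and so $b\le\mu$. Clearly also $d\le\mu$.

Call two matchings \emph{remote} if no edge joins a variable of either to a clause of the other. Remote matchings are vertex-disjoint. For a subset $S$ of one side, a vertex $v\in S$ is \emph{$r$-exposed in $S$} if some neighbor of $v$ has at most $r$ neighbors in $S$.

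\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] For every $S$ and every $r\ge1$, at most $2r\mu$ vertices are $r$-exposed in $S$.
\item[(b)] There is a $\tau\ge1$ such that no member of $\cB$ contains $d+1$ pairwise remote matchings with $\tau$ edges each.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $r$-exposed $v$, choose a neighbor $v'$ that witnesses this. Draw an arc from $v$ to every other $r$-exposed neighbor of $v'$. All outdegrees are less than $r$, so some independent set contains at least a $1/(2r)$ fraction of the $r$-exposed vertices. With its witnesses it forms an induced matching.

(b) Choose $t$ such that $d+1$ disjoint copies of $K_{t,t}$ do not form a member of $\cB$. Given a matching with edges $x_iy_i$, color each pair $i<j$ according to which of $x_iy_j$ and $x_jy_i$ are edges. If $\tau$ is large, Ramsey's theorem gives a monochromatic set of size $\max(2t,\mu+1)$. It is not an induced matching, so it spans a $K_{t,t}$. Hence $d+1$ remote matchings would give the excluded bigraph.
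\end{proof}

We fix this $\tau$, and \emph{exposed} means $\tau$-exposed from now on. An exposed vertex of a known set can be specified with $O(1)$ bits. The next lemma provides such vertices.

\begin{lemma}\label{lem:key}
Let $T\ge0$, and let $I$ be a subset of one side. For each $v\in I$, let $S_v$ be a subset of that side containing $v$, and let $Z_v\subseteq N(v)$ have size at least $\tau+T(d+1)^2\tau^2$. Suppose that for distinct $v,w\in I$, every vertex of $S_v$ has at most $T$ neighbors in $Z_w$. Then all but at most $d$ of the vertices $v\in I$ are exposed in $S_v$.
\end{lemma}
\begin{proof}
Suppose that $d+1$ of them are not. For each such $v$, independently choose a uniformly random $\tau$-element subset $Z_v'$ of $Z_v$. Every vertex of $Z'_v$ has more than $\tau$ neighbors in $S_v$, so we can match $Z'_v$ into $S_v$ by a fixed greedy rule. For $w\ne v$, the matched vertices of $S_v$ have at most $T\tau$ neighbors in $Z_w$. So $Z_w'$ contains one of these neighbors with probability at most $T\tau^2/|Z_w|$. The sum over all $d(d+1)$ ordered pairs is less than $1$. Thus the matchings can be chosen pairwise remote, which contradicts Lemma~\ref{lem:basic}(b).
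\end{proof}

\subsection{Rich sets}

A subset $L$ of one side is \emph{$R$-rich}, for $R\ge1$, if each of its members has at least $R$ private neighbors. Rich sets have at most $\mu$ elements. A family $\cP$ is a \emph{$T$-net} for a side if, for every subset $L$ of that side, some $P\in\cP$ satisfies $|P\triangle U(L)|\le T$.

We now bound the number of rich sets by a polynomial whose degree does not involve $\mu$. The double counting in the proof is that of the sampling lemma of G\"artner and Welzl~\cite{GW01}.

\begin{lemma}\label{lem:rich}
Let $\cP$ be a $T$-net for one side, and let $R=\tau+2T(d+1)^2\tau^2$. Then this side has $O(|\cP|^2n^{2d})$ subsets that are $R$-rich. The constant does not depend on $T$.
\end{lemma}
\begin{proof}
Let $L$ be $R$-rich, and let $Z_v$ be the set of private neighbors of $v\in L$. For $K\subseteq L$, choose $P_K\in\cP$ with $|P_K\triangle U(K)|\le T$. Let $S(K)$ be the set of vertices on the side of $L$ with at most $T$ neighbors in $P_K$. Then $K\subseteq S(K)$. Moreover, every vertex of $S(K)$ has at most $2T$ neighbors in $U(K)$, and $U(K)$ contains $Z_w$ for all $w\in L\setminus K$. Let $D(K)$ be the set of members of $K$ that are not exposed in $S(K)$.

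For $I\subseteq L$, apply Lemma~\ref{lem:key} with $2T$ in place of $T$ and with $S_v=S((L\setminus I)\cup\{v\})$. It shows that at most $d$ vertices $v\in I$ lie in $D((L\setminus I)\cup\{v\})$. The map $(I,v)\mapsto((L\setminus I)\cup\{v\},v)$ is a bijection on the pairs consisting of a subset of $L$ and one of its members. Hence
\[
\sum_{K\subseteq L}|D(K)|\le d\,2^{|L|},
\]
and some $K$ satisfies $|D(K)|+|D(L\setminus K)|\le2d$. So $L$ consists of at most $2d$ vertices together with some exposed vertices of $S(K)$ and of $S(L\setminus K)$. These two sets are determined by two members of $\cP$. By Lemma~\ref{lem:basic}(a), there are at most $(n+1)^{2d}|\cP|^22^{4\tau\mu}$ possibilities for $L$.
\end{proof}

\begin{lemma}\label{lem:reduce}
\begin{enumerate}
\item[(a)] For every $R\ge1$, $u(B)$ is at most $(2R\mu+1)^{\mu^2}$ times the number of $R$-rich sets of variables.
\item[(b)] If a formula $F$ has incidence graph $B$, then $\ps(F)$ is at most $3^{2\tau\mu^2}$ times the number of $\tau$-rich sets of clauses.
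\end{enumerate}
\end{lemma}
\begin{proof}
(a) Consider a set $U(L)$, where $|L|\le\mu$ by~\eqref{eq:gen}. Repeatedly remove from $L$ a vertex with fewer than $R$ private neighbors in the current set, until the set is $R$-rich. Now put the vertices back in reverse order. When $v$ is added to $L'$, the set $N(v)\cap U(L')$ has fewer than $R$ elements. So it is contained in the set $E$ of $R$-exposed vertices of $U(L')$, and it equals $N(v)\cap E$. Given $U(L')$, there are at most $u(B[X\cup E])\le(2R\mu+1)^\mu$ possibilities for it, including the empty set. There are at most $\mu$ steps.

(b) Let $Q$ be the set of clauses falsified by an assignment. Choose $K\subseteq Q$ with $|K|\le\mu$ and $N(K)=N(Q)$, and let $a_K$ be the unique assignment to $N(K)$ that falsifies all of $K$. As observed in~\cite{STV15}, $a_K$ determines $Q$, since $Q$ consists of the clauses all of whose literals are set to false by $a_K$. Reduce $K$ to a $\tau$-rich set as in (a). When a clause is added back to $K'$, its new variables are exposed in $U(K')$, and this set is determined by $a_{K'}$. So there are at most $3^{2\tau\mu}$ ways to extend $a_{K'}$ in each of at most $\mu$ steps.
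\end{proof}

The next statement summarizes what we need later.

\begin{lemma}\label{lem:summary}
\begin{enumerate}
\item[(a)] Every formula $F$ with incidence graph $B$ has $\ps(F)=O(u(B)^2n^{2d})$.
\item[(b)] If $\cP$ is a $T$-net for $X$, then $u(B)=O((T+1)^{\mu^2}|\cP|^2n^{2d})$.
\end{enumerate}
\end{lemma}
\begin{proof}
Combine Lemmas~\ref{lem:rich} and~\ref{lem:reduce}. For (a), use the $0$-net of all sets $U(L)$ with $L\subseteq Y$.
\end{proof}

\section{Building Hard Formulas from Permitted Cuts}

All decompositions in this section come from linear orders. A cut that separates a single vertex becomes edgeless after one deletion, so it is enough to check prefixes.

\subsection{Bicliques and matchings}

This subsection follows~\cite{Mengel16}. We include the short argument for the underlying bound on codes, which comes from~\cite{DHJSS04,BCMS16}.

\begin{lemma}\label{lem:code}
For $m\ge1$ and $\ell\ge128m$, there is a matrix $A\in\mathbb F_2^{m\times\ell}$ such that every formula whose models project to $\ker A$ requires DNNFs of size $\Omega(2^m/\ell)$.
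\end{lemma}
\begin{proof}
Choose $A$ at random. Two fixed linearly independent vectors are both orthogonal to a given column with probability $1/4$. By Hoeffding's inequality, this happens for at least $\ell/3$ columns with probability at most $\exp(-\ell/72)<4^{-m}$. So for some $A$, every set of at least $\ell/3$ columns has rank at least $m-1$.

Take a smooth DNNF for $\ker A$. Every proof tree has a gate $g$ with $\ell/3\le|\var(g)|\le2\ell/3$. By Lemma~\ref{lem:labels}(a), the variables in $\var(g)$ make the same contribution to $Ax$ in all models carrying $g$, and so do the other variables. Thus at most $2^{\ell-2(m-1)}$ models carry $g$. As $|\ker A|\ge2^{\ell-m}$, there are at least $2^{m-2}$ gates. Projection and smoothing cost a factor $O(\ell)$.
\end{proof}

\begin{lemma}\label{lem:codes}
If a cut class $\cB$ is not tame, then there are formulas of order $\Theta(m^2)$ and $\cB$-width at most $5$ that require DNNFs of size $2^{\Omega(m)}$. If $\cB$ is tame, then $d\le3e+2$.
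\end{lemma}
\begin{proof}
For the first claim, let $\ell=128m$ and take $A=(a_{ij})$ from Lemma~\ref{lem:code}. For $i\in[m]$ and $j\in[\ell]$, create a gadget with four variables $\mathit{in}_{ij},\mathit{in}'_{ij},\mathit{out}_{ij},\mathit{out}'_{ij}$. It has clauses on these variables and $x_j$ that express
\[
\mathit{in}_{ij}=\mathit{in}'_{ij},\qquad
\mathit{out}_{ij}=\mathit{out}'_{ij}=\mathit{in}_{ij}+a_{ij}x_j,
\]
as well as $\mathit{in}_{ij}=0$ if $j=1$ and $\mathit{out}_{ij}=0$ if $j=\ell$. For $j>1$, the gadget also contains the clauses $\mathit{out}_{i,j-1}\to\mathit{in}_{ij}$ and $\mathit{in}'_{ij}\to\mathit{out}'_{i,j-1}$. These force $\mathit{in}_{ij}=\mathit{out}_{i,j-1}$, so the models project to $\ker A$. The edges between different gadgets form a matching. For $j=1,\dots,\ell$, list $x_j$ and then the gadgets of column $j$. A prefix cut becomes a matching after deleting the last $x_j$ in the prefix and the four variables of the gadget that is split, if there is one.

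For the second claim, we may assume $d\ge3$. Let $\ell$ be a large power of two and $m=(d-1)\log\ell$. Divide the rows of $A$ into $d-1$ groups of $\log\ell$ rows, and let $A_{ij}$ be the part of column $j$ in group $i$. Introduce blocks $P_{ij}$ of $\log\ell$ variables for $i\in[d-1]$ and $0\le j\le\ell$. For $j\ge1$, let $R_{ij}$ be a set of clauses expressing $P_{ij}=P_{i,j-1}+x_jA_{ij}$, as well as $P_{i0}=0$ if $j=1$ and $P_{i\ell}=0$ if $j=\ell$. We choose these clauses to contain all $2\log\ell+1$ variables involved. The formula has order $O(\ell^3)$ and requires DNNFs of size $\Omega(\ell^{d-2})$.

List the blocks $P_{i0}$ first. Then, for $j=1,\dots,\ell$, list $x_j,R_{1j},P_{1j},\dots,R_{d-1,j},P_{d-1,j}$. In a prefix cut, delete the last $x_j$ of the prefix, if there is one. Each chain $P_{i0},R_{i1},P_{i1},\dots$ then contributes at most one biclique, except that a chain with a split block may contribute two disjoint ones. At most one block is split, so the formula has $\cB$-width at most $1$. Hence $3e\ge d-2$.
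\end{proof}

\subsection{Unions of neighborhoods}\label{sec:unions}

We now have to obtain a hard formula from a bigraph about which we know only that it has many unions of neighborhoods. The difficulty is that a DNNF may split the variables differently for different models. To control these splits, we run a parity chain through the clauses in a random order.

\begin{lemma}\label{lem:unions}
Every tame cut class with finite $e$ satisfies $b\le4e+4+2d$.
\end{lemma}
\begin{proof}
Fix $c>e$. Let $B\in\cB$ have $n$ vertices, of which $m\ge1$ are clauses, and let $\cU=\{U(L)\mid L\subseteq X\}$. We will build a satisfiable formula of order $O(n)$ and $\cB$-width at most $3$. It therefore has a smooth DNNF with at most $s$ gates, for a bound $s=O(n^{c+1})$ that we fix in advance. From this DNNF we extract a small net.

Put $r=3\log(2s^2)$ and $q=\lfloor2\mu r\rfloor+1$. Assign every clause independently to one of $q$ groups, uniformly at random. Let $T=O(\log^2n)$ be such that $|\cU|^2q(1-1/q)^T<1$. By the union bound, we can fix the groups so that
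\begin{equation}\label{eq:groups}
\text{if $U,U'\in\cU$ agree on some group, then $|U\triangle U'|\le T$.}
\end{equation}
Number the clauses $y_1,\dots,y_m$ so that the groups are intervals. With new variables $p_1,\dots,p_{2m}$ and $w_1,\dots,w_{2m-1}$, define
\[
F=\bigwedge_{i=1}^m\Big(w_{2i-1}\vee\bigvee_{x\in N(y_i)}x\Big)\ \wedge\ \bigwedge_{j=1}^{2m-1}\big(w_j=p_j\oplus p_{j+1}\big),
\]
where each equation is written as four clauses. List $X$ first. Then, for each $j<2m$, list $p_j$, $w_j$ and the clauses containing $w_j$, and finish with $p_{2m}$. After deleting at most three variables $p_j,w_j,p_{j+1}$, a prefix cut is an induced subgraph of $B$ together with isolated vertices. So $F$ has $\cB$-width at most $3$. Fix a smooth DNNF for $F$ with at most $s$ gates. It has at most $2s^2$ labels.

For $U\in\cU$, use~\eqref{eq:gen} to choose $L_U\subseteq X$ with $|L_U|\le\mu$ and $U(L_U)=U$. A \emph{$U$-model} is a model of $F$ in which the true variables of $X$ are those of $L_U$, and in which $w_{2i-1}=1$ if and only if $y_i\in U$. There are $2^m$ of them, one for each choice of $p_2,p_4,\dots,p_{2m}$.

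A \emph{break} of a label is an index $j$ such that its scope contains exactly one of $p_j,p_{j+1}$. At a break, the scope separates one of these two variables from both other variables of the $j$-th equation. By Lemma~\ref{lem:labels}(a), that variable has the same value in all models carrying the label. Among the $U$-models, this fixes one of the $m$ free bits, and each free bit is fixed in this way by at most three breaks. So a label with more than $r$ breaks is carried by fewer than $2^{m-r/3}=2^m/(2s^2)$ of the $U$-models. Consequently, some $U$-model $a_U$ carries only labels with at most $r$ breaks.

Apply Lemma~\ref{lem:labels}(b) to $a_U$ and $L_U$. The resulting labels have at most $2\mu r<q$ breaks in total. So there are a group and a label carried by $a_U$ whose scope $V$ is disjoint from $L_U$ and contains $p_{2i-1},p_{2i}$ for all $y_i$ in the group. Associate this group and this label with $U$.

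Suppose that $U$ and $U'$ are associated with the same group and label. The assignment $a$ that agrees with $a_{U'}$ on $V$ and with $a_U$ elsewhere is a model. Since $V$ avoids both $L_U$ and $L_{U'}$, its true variables in $X$ are those of $L_U$. Let $y_i\in U$ belong to the group. Then $a$ must set $w_{2i-1}=1$, so it gives different values to $p_{2i-1}$ and $p_{2i}$. These values come from $a_{U'}$, and hence $y_i\in U'$. By symmetry, $U$ and $U'$ agree on the group, and $|U\triangle U'|\le T$ by~\eqref{eq:groups}.

Choosing one set $U$ for each pair of a group and a label that occurs gives a $T$-net for $X$ of size at most $2s^2q$. Lemma~\ref{lem:summary}(b) now yields $u(B)\le n^{4(c+1)+2d}(\log n)^{O(1)}$. Let $c$ tend to $e$.
\end{proof}

\section{Bounding Unions by the Density of Non-edges}\label{sec:zar}

Let $\cB$ again be tame, with $\mu$ and $\tau$ as in Section~\ref{sec:counting}. We start with the easy half of Theorem~\ref{thm:zar}, which also shows that $z$ is finite.

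\begin{lemma}\label{lem:easy}
We have $z\le4b+2$.
\end{lemma}
\begin{proof}
Let $s=\lfloor2b\rfloor+1$. Let $B\in\cB$ have $n$ vertices, $E>0$ non-edges and no $t$-hole. Count the pairs in $X^s\times Y^s$ with no edge between the two tuples. By Jensen's inequality, applied twice, there are at least $E^{s^2}(|X||Y|)^{s-s^2}\ge E^{s^2}n^{2s-2s^2}$ of them. Each lies in one of $u(B)$ holes, and each of these holes contains at most $t^sn^s$ such pairs. As $u(B)=O(n^{s/2})$, we get $E=O(n^{2-1/(2s)})$.
\end{proof}

For the other half, fix $\zeta>z$ and put
\[
\alpha=600\zeta^2,\qquad h=\lceil\log(d+1)\rceil,\qquad \eps=\frac1{4(d+1)\alpha^h}.
\]

\subsection{Covering non-edges by holes}

Let $B\in\cB$ have nonempty sides. The \emph{measure} $\|S\|$ of a subset of $X$, of $Y$, or of a product of these sets is its probability under the uniform distribution. ``Sufficiently small'' means below a positive constant that depends only on $\cB$ and $\zeta$.

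\begin{lemma}\label{lem:hole}
Let $\delta>0$ be sufficiently small. If the non-edges in $X_0\times Y_0\subseteq X\times Y$ have measure at least $\delta$, then $X_0\times Y_0$ contains a hole of measure at least $\delta^{12\zeta}$.
\end{lemma}
\begin{proof}
Since $\|X_0\times Y_0\|\ge\delta$ and $\cB$ is hereditary, it suffices to find a hole of measure $\delta^{11\zeta}$ in the case $X_0=X$ and $Y_0=Y$. Let $M=\lceil\delta^{-2\zeta}\rceil$. If one side has fewer than $2M$ vertices, then one of them and its non-neighbors form a hole of measure at least $\delta/(2M)\ge\delta^{11\zeta}$. So let both sides have at least $2M$ vertices. As $M^{-5}\ge\delta^{11\zeta}$, we may suppose that all holes have measure less than $M^{-5}$.

Draw $M$ distinct vertices at random from each side. Suppose that the sample has a $2\mu$-hole. By~\eqref{eq:gen}, some $\mu$ of its variables form a set $L$ such that $U(U(L))$ contains its other $\mu$ variables and $U(L)$ contains its clauses. There are at most $M^{3\mu}$ choices for the sample positions of $L$, of the other variables, and of $\mu$ of the clauses. Conditioning on $L$ shows that a $2\mu$-hole occurs with probability at most $M^{3\mu}(4M^{-5})^\mu<\delta/2$.

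On the other hand, with probability at least $\delta/2$, the sample has at least $\delta M^2/2\ge M^{2-1/(2\zeta)}/2$ non-edges. So some sample has this many non-edges and no $2\mu$-hole. For large $M$, this contradicts $\zeta>z$.
\end{proof}

The hole just found may miss a prescribed set $W$ of non-edges entirely. The next lemma uses two such holes to split $W$ into two parts with no edge between them. Its first step is the lemma on paths of length three from the proof of the Balog--Szemer\'edi--Gowers theorem~\cite{SSV05}, which we prove in the form needed.

\begin{lemma}\label{lem:split}
Let $\delta>0$ be sufficiently small, and let $W\subseteq X_0\times Y_0$ be a set of non-edges with $\|W\|\ge\delta$. Then there are $X_1,X_2\subseteq X_0$ and $Y_1,Y_2\subseteq Y_0$ such that $X_1\times Y_2$ and $X_2\times Y_1$ are holes, and $\|W\cap(X_i\times Y_i)\|\ge\delta^\alpha$ for $i=1,2$.
\end{lemma}
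\begin{proof}
View $W$ as a graph, and write $W(v)$ for the neighborhood of $v$ in it. Discard the pairs $(x,y)$ with $\|W(x)\|<\delta/2$. This leaves measure at least $\delta/2$. Call a pair of variables $x,x'$ \emph{poor} if $\|W(x)\cap W(x')\|<\delta^3/256$. For a random clause $y$, let $A=W(y)$, and let $\pi$ be the measure of the poor pairs in $A\times A$. The expectation of $\|A\|^2-32\pi/\delta$ is at least $\delta^2/4-\delta^2/8$. So we can fix $A$ with $\|A\|\ge\delta/3$ and $\pi\le\delta\|A\|^2/32$.

Let $X'$ consist of the members of $A$ that form poor pairs with at most a $\delta/16$ fraction of $A$. Then $\|X'\|\ge\|A\|/2$. Let $Y'$ consist of the clauses joined in $W$ to at least a $\delta/4$ fraction of $X'$. Then $\|W\cap(X'\times Y')\|\ge\delta\|X'\|/4\ge\delta^3$. For $x\in X'$ and $y\in Y'$, the members of $W(y)\cap A$ that do not form a poor pair with $x$ have measure at least $\delta\|A\|/16$. Hence the pairs $(y',x')$ for which $x,y',x',y$ is a walk in $W$ have measure at least $(\delta^2/48)(\delta^3/256)\ge\delta^6$.

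By Lemma~\ref{lem:hole}, $X'\times Y'$ contains a hole $X_1\times Y_2$ of measure at least $\delta^{36\zeta}$. Put $\rho=\delta^{43\zeta}$. The walks $x,y',x',y$ from $X_1$ to $Y_2$ have measure at least $\delta^{42\zeta}\ge3\rho$. Define
\[
X''=\{x'\mid\|W(x')\cap Y_2\|\ge\rho\},\qquad
Y''=\{y'\mid\|W(y')\cap X_1\|\ge\rho\}.
\]
The walks with $x'\notin X''$ or $y'\notin Y''$ have measure at most $2\rho$. So $\|W\cap(X''\times Y'')\|\ge\rho$, and $X''\times Y''$ contains a hole $X_2\times Y_1$ of measure at least $\rho^{12\zeta}$. By the definition of $X''$ and $Y''$, we have $\|W\cap(X_i\times Y_i)\|\ge\rho^{12\zeta+1}\ge\delta^\alpha$ for $i=1,2$. All four sets consist of vertices incident to $W$, so they lie in $X_0$ and $Y_0$.
\end{proof}

\begin{lemma}\label{lem:cover}
If $M=\min(|X|,|Y|)$ is sufficiently large, then some family of at most $M^{1/(2d+2)}$ holes covers all but at most $M^{-\eps}|X||Y|$ non-edges of $B$.
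\end{lemma}
\begin{proof}
Choose holes greedily, as long as the set $W$ of uncovered non-edges has measure more than $M^{-\eps}$. To find the next hole, apply Lemma~\ref{lem:split} recursively to depth $h$. This gives at least $d+1$ pairs $(X_i,Y_i)$ such that $X_i\times Y_j$ is a hole for $i\ne j$, and
\[
\|W\cap(X_i\times Y_i)\|\ge M^{-\eps\alpha^h}=M^{-1/(4d+4)}.
\]
By Lemma~\ref{lem:basic}(b), for some $i$ there is no matching of $B$ with $\tau$ edges between $X_i$ and $Y_i$. Deleting the ends of a maximal matching leaves a hole. It covers a subset of $W$ of measure at least $M^{-1/(4d+4)}-2\tau/M\ge M^{-1/(2d+2)}$.
\end{proof}

\subsection{Describing rich sets}

We now give a short description of a large part of every rich set. As in the container method~\cite{KW82}, revealing one vertex will restrict the possibilities for many others. Put $\kappa=64(d+1)/\eps+d+1$.

\begin{lemma}\label{lem:describe}
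For every $B\in\cB$ with $n$ vertices, there is a family $\cE$ of $O(n^\kappa)$ sets with the following property. For every $2\tau$-rich $L\subseteq X$ and all nonnegative weights on $L$ with sum $1$, some subset of $L$ of weight at least $1/2$ belongs to $\cE$.
\end{lemma}
\begin{proof}
We may assume that $n$ is large. We describe such a subset with $\kappa\log n+O(1)$ bits to a decoder who knows only $B$. Put $\theta=n^{1/(2\tau\mu)}$. For all $X'\subseteq X$ and $Y'\subseteq Y$ of size at least $\theta$, fix in advance a family of holes of $B[X'\cup Y']$ as in Lemma~\ref{lem:cover}. Call the uncovered non-edges \emph{rare} in $X'\times Y'$.

For each $v\in L$, choose $2\tau$ private neighbors. This gives at most $2\tau\mu$ edges, which we call \emph{items}. Item $i$ has the \emph{ends} $x_i\in L$ and $y_i$. Divide the weight of each variable equally among its items, and let $\omega_i$ be the weight of item $i$. The decoder keeps \emph{candidate sets} $X_i\ni x_i$ and $Y_i\ni y_i$, which are initially $X$ and $Y$. An item is \emph{open} if both its candidate sets have size at least $\theta$.

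Two open items $i,j$ \emph{conflict} if $x_i=x_j$, or $(x_i,y_j)$ is rare in $X_i\times Y_j$, or $(x_j,y_i)$ is rare in $X_j\times Y_i$. While the open items have total weight $\omega\ge1/4$, we make a move as follows.

\emph{Case 1: some set $I$ of $d+1$ open items has no conflict between distinct members.} For distinct $i,j\in I$, the pair $(x_i,y_j)$ is a non-edge, because $y_j$ is private to $x_j$. So it lies in one of the fixed holes $S_{ij}\times S'_{ij}$ of $X_i\times Y_j$. Put
\[
X_i'=X_i\cap\bigcap_{j\in I\setminus\{i\}}S_{ij},\qquad
Y_i'=Y_i\cap\bigcap_{j\in I\setminus\{i\}}S'_{ji}.
\]
Suppose that $x_i$ is not exposed in $X'_i$ and that $y_i$ is not exposed in $Y_i'$. Then $y_i$ has more than $\tau$ neighbors in $X_i'$, each of which has more than $\tau$ neighbors in $Y_i'$. This gives a matching with $\tau$ edges between $X_i'$ and $Y_i'$. These matchings are remote for different $i$, so they cannot exist for all $i\in I$.

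Say that $x_i$ is exposed in $X_i'$; the other case is symmetric. Given $I$ and the candidate sets, there are at most $|X_i|^{1/2}$ possibilities for $X_i'$. Replace $X_i$ by the set of vertices that are exposed in one of them. This set has size at most $2\tau\mu|X_i|^{1/2}\le|X_i|^{3/4}$. The move takes $O(1)$ bits.

\emph{Case 2: there is no such set.} By the weighted form of Tur\'an's theorem~\cite{MS65}, the sum of $\omega_i\omega_j$ over the ordered conflicting pairs, including those with $i=j$, is at least $\omega^2/(d+1)$. Consider an end $v$ of an open item, with a candidate set of size $M$. Say that it \emph{hits} an open item if that item has an end $v'$ whose candidate set has size at least $M$, and either $v'=v$ or the two form a rare pair in the product of their candidate sets. In every conflicting pair, an end of one item hits the other item. So some end $v$ hits items of total weight at least $\omega/(4d+4)\ge1/(16d+16)$.

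Suppose that, for one of these items with $v'\ne v$, the vertex $v$ forms rare pairs with more than an $M^{-\eps/2}$ fraction of the candidates for $v'$. At most $M^{1-\eps/2}$ candidates for $v$ have this property. We keep only those, which takes $O(1)$ bits.

Otherwise, we make a \emph{paid} move. We reveal $v$ and name the ends $v'$ of the items that it hits, using $\log M+O(1)$ bits. The candidate set of each $v'$ is replaced by $\{v\}$ or by the rare partners of $v$, as appropriate. Each of these sets shrinks by a factor of at least $M^{\eps/2}$.

\emph{Length of the description.} Every move shrinks one of $O(1)$ candidate sets by a factor of at least $\theta^{\eps/2}$, so there are $O(1)$ moves. The quantity $\sum_i\omega_i\log(|X_i||Y_i|)$ starts at no more than $2\log n$, never increases, and stays nonnegative. A paid move decreases it by at least $\eps\log M/(32d+32)$. Thus all moves together take at most $64(d+1)\eps^{-1}\log n+O(1)$ bits.

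When the moves stop, reveal for each item that is not open an end with fewer than $\theta$ candidates. This takes at most $\log n+O(1)$ bits in total. Let $E$ be the set of variables of $L$ with at least $\tau$ items that are not open. The open items have weight less than $1/4$, so $E$ has weight at least $1/2$. Let $I$ be the set of members of $E$ that were not revealed in this last step. For each $v\in I$, we have revealed a set $Z_v$ of at least $\tau$ private neighbors. Apply Lemma~\ref{lem:key} with $T=0$ and $S_v=U(\bigcup_{w\in I\setminus\{v\}}Z_w)$. The decoder knows these sets, so all but $d$ members of $I$ can be specified with $O(1)$ bits. The remaining ones take at most $d\log n+O(1)$ bits. This describes $E$.
\end{proof}

The last step is an argument in the style of Shearer's entropy lemma~\cite{CGFS86}.

\begin{lemma}\label{lem:hard}
We have $b\le2\kappa$.
\end{lemma}
\begin{proof}
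Let $\cL$ be the family of $2\tau$-rich subsets of $X$ of a given size $s\le\mu$, written as sorted tuples. By Lemma~\ref{lem:reduce}(a), it suffices to show that $|\cL|=O(n^{2\kappa})$. Assume that $|\cL|>1$. For $L=(x_1,\dots,x_s)\in\cL$, let $p_i$ be the probability of $x_i$ given $x_1,\dots,x_{i-1}$ under the uniform distribution on $\cL$. The weights $\log(1/p_i)/\log|\cL|$ have sum $1$. So Lemma~\ref{lem:describe} gives a set $J\subseteq[s]$ such that $E=\{x_i\mid i\in J\}$ is in $\cE$ and $\prod_{i\notin J}p_i\ge|\cL|^{-1/2}$.

Now fix $J$ and $E$. Generate a tuple from left to right, copying the coordinates in $J$ from $E$ and drawing the others from the conditional distributions. Abort if the prefix does not occur in $\cL$. Every $L$ associated with $(J,E)$ is generated with probability at least $|\cL|^{-1/2}$, so there are at most $|\cL|^{1/2}$ such tuples. Hence $|\cL|\le2^\mu|\cE||\cL|^{1/2}$.
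\end{proof}

\section{Completing the Proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponent}]
Part (a) is contained in Lemma~\ref{lem:codes}. For (b), note that deleting a variable or a clause decreases $\ps$ by a factor of at most $2$. The incidence graphs of the two formulas defined by a cut are induced subgraphs of that cut. By Lemma~\ref{lem:summary}(a), a decomposition of $\cB$-width $k$ therefore has ps-width
\begin{equation}\label{eq:ps}
O(2^kn^{2b'+2d})\qquad\text{for every fixed } b'>b.
\end{equation}
Theorem~\ref{thm:dp} gives $e\le6(b+d)+1$.

A single clause has $\cB$-width at most $1$ and needs a DNNF of linear size, so $e\ge1$. Lemmas~\ref{lem:codes} and~\ref{lem:unions} give $d\le3e+2$ and $b\le10e+8$. Thus $1+b+d\le13e+11\le24e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zar}]
The first inequality is Lemma~\ref{lem:easy}. Lemma~\ref{lem:hard} gives $b\le2\kappa\le514(d+1)^2\alpha^h$. Let $\zeta$ tend to $z$.
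\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:class}]
Every $\cB_k$ is a cut class. Suppose that (i) holds with exponent $c$. By tolerance, the $\phi$-width of a formula of $\cB_k$-width $j$ is bounded in terms of $j$ and $k$. So $\cB_k$ is tame by Theorem~\ref{thm:exponent}(a), and $e(\cB_k)\le c$. Theorem~\ref{thm:exponent}(b) gives $b(\cB_k)+d(\cB_k)\le24c$, which is (ii).

A decomposition of $\phi$-width $k$ has $\cB_k$-width $0$. So (ii) implies (iv) by~\eqref{eq:ps} and Theorem~\ref{thm:dp}. Clearly (iv) implies (i). Finally, (ii) and (iii) are equivalent by Theorem~\ref{thm:zar}.
\end{proof}

Tolerance was used only to derive (ii) from (i). Conditions (ii) and (iii) are thus sufficient for every cut function.

\section{Connections to Known Width Measures and Model Counting}\label{sec:connections}

The size of a largest matching, the rank over $\mathbb F_2$, and the size of a largest induced matching are tolerant cut functions. The first two give measures equivalent to treewidth and cliquewidth, and the third gives mim-width~\cite{Vatshelle12,OS06}. For the first, $b(\cB_k)=d(\cB_k)=0$. For the other two, $d(\cB_k)=k$. This recovers the known difference between these measures.

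More generally, a bigraph of rank $r$ has $u(B)\le2^{2^r}$. So if $\phi$ is tolerant and the cuts in each $\cB_k$ have bounded rank, then $b(\cB_k)=0$, and fixed-parameter compilation is possible if and only if $d(\cB_k)$ is bounded. For these measures, the obstruction of~\cite{Mengel16} is the only one.

The cut function of sm-width is not tolerant, but it is easy to treat directly. A cut of value $k$ is either a single biclique, apart from isolated vertices, or has a vertex cover of size $k$~\cite{ST16}. In the first case, any falsified nonempty clause determines all falsified clauses. So the ps-width is at most $\max(n+1,2^k)$, and Theorem~\ref{thm:dp} gives DNNFs of size $O(8^kn+n^4)$. This confirms the candidate proposed in~\cite{Mengel16}.

Beyond bounded rank, the third obstruction cannot be dropped. Let $\phi(B)$ be the least $k$ such that deleting at most $k$ vertices, and then all isolated vertices, leaves no $(k+1)$-hole. This is a tolerant cut function. The class $\cB_k$ contains neither a matching with $3k+2$ edges nor two disjoint copies of $K_{2k+1,2k+1}$, so it is tame and $d(\cB_k)=1$. But it contains the bipartite complements of all $K_{k+1,k+1}$-free bigraphs, and these bigraphs can have $\Omega(n^{2-2/(k+2)})$ edges for $k\ge1$~\cite{ES74}. So $z(\cB_k)\ge(k+2)/2$, and this measure does not allow fixed-parameter compilation, although its cuts never contain two disjoint large bicliques as an induced subgraph.

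Both directions of Theorem~\ref{thm:class} have consequences for model counting. If its conditions hold, then~\eqref{eq:ps} and the algorithms of~\cite{STV15}, which are polynomial in the ps-width, solve \#SAT and weighted MaxSAT in fixed-parameter time from a given decomposition. If they fail, then no model counter whose runs translate into DNNFs with polynomial overhead has fixed-parameter running time. This includes exhaustive DPLL with component caching~\cite{HD05}.

\section{Conclusion}

We have determined which tolerant cut functions allow fixed-parameter compilation into DNNF, and we have found the compilation exponent of every tame cut class up to an absolute constant factor. In the worst case over such a class, unrestricted DNNFs improve on dynamic programming by at most a constant factor in the exponent.

Our results do not cover all tractable structural restrictions. For example, $\beta$-acyclic formulas have small DNNFs but in general no small structured ones~\cite{Capelli17}. A classification that includes them would have to allow decompositions that depend on the assignment. It would also be interesting to know whether the third obstruction always makes \#SAT hard for general algorithms, and whether $b$ is bounded by a polynomial in $d$ and $z$.

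\end{document}
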